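# A SHORT PROOF OF THE ASYMPTOTIC EQUIVALENCE OF BINOMIAL LIKELIHOOD AND PLUG-IN ESTIMATORS IN INSTRUMENTAL VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary instrument, the outcome distributions of compliers can be estimated by a plug-in formula, but the estimates need not be distribution functions. Lee, Bhattacharya, Qin and Small removed this defect by maximizing a binomial likelihood under monotonicity constraints. Their main theorem states that the two estimators differ by $o_P(n^{-1/2})$ in root mean square over the central part of the outcome distribution. We give a short proof, based on a deterministic clipping argument and Donsker's theorem, which yields the same bound uniformly between the first and last evaluation points of the likelihood. We assume positive class proportions and continuous outcome distributions that are strictly increasing on a common support. No density bounds are needed. The printed theorem requires two corrections. Strict increase must also be assumed for the complier distributions: the original proof uses it, and we show that it is necessary if the theorem is to hold at every trimming level. For the integrated form of the result, the estimator must not jump to 0 and 1 immediately outside the evaluation points.

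*MSC 2020 subject classifications:* Primary 62G20; secondary 62G05, 62G30.

*Keywords and phrases:* Binomial likelihood, compliers, maximum principle, order restricted inference.

## 1. Introduction

When an encouragement to take a treatment is randomized, the instrumental variable (IV) method identifies the effect of the treatment on the compliers, who take it exactly when they are encouraged (Angrist, Imbens and Rubin, 1996). The cumulative distribution functions (CDFs) of their potential outcomes are identified as well, and have simple plug-in estimators (Abadie, 2002). Being weighted differences of empirical CDFs, these estimators need not be monotone or stay in $[0,1]$.

Lee, Bhattacharya, Qin and Small (2016), hereafter LBQS, proposed to maximize a binomial likelihood over genuine CDFs, a device used for mixture data by Qin et al. (2014). Their main result, Theorem 3.2, says that the resulting *maximum binomial likelihood* (MBL) estimator agrees with the plug-in estimator to first order. Its proof takes up most of their Appendix B. In this paper we replace that proof by two short arguments, one deterministic and one probabilistic. All our comments on LBQS refer to the arXiv version listed in the references.

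### 1.1. Summary of results

The likelihood is evaluated at the central order statistics of the outcomes, which are called *knots*.

1. Suppose that the sample is bounded away from degeneracy, and that at the knots the plug-in complier estimates lie within a small $\varepsilon$ of some CDFs. Then the MBL estimate lies within $C\varepsilon$ of the plug-in estimate at *every* knot (Proposition 3.2). The reason is that clipping the estimate into a narrow band would otherwise increase the likelihood.

2. If the class proportions are positive and the outcome CDFs are continuous and strictly increasing on a common support, running maxima give $\varepsilon=o_P(n^{-1/2})$ (Proposition 3.3). The three conclusions of the theorem of LBQS follow, together with a uniform version (Theorem 3.1). The integrated conclusion needs a mild condition on the extrapolation beyond the knots.

3. The theorem is false exactly as printed, since its hypotheses allow a complier CDF to have a flat piece (Example 1). Among the models that satisfy those hypotheses, Theorem 3.1 covers precisely the ones for which the conclusions hold at every trimming level (Proposition 3.4).

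### 1.2. Organization

Section 2 sets up the model and reviews earlier work. Section 3 states the results, and Section 4 concludes. Appendices A and B contain the complete proof of Theorem 3.1. Appendix C proves the converse.

## 2. Framework and review

### 2.1. Notation and assumptions

For subject $a\in\{1,\dots,n\}$ we observe a binary instrument $Z_a$, a binary treatment $D_a$ and a real outcome $Y_a$.

**Assumption 1.** The observations are i.i.d., $0<\mathbb P(Z_1=1)<1$, and the IV conditions of Angrist, Imbens and Rubin (1996) hold: stable unit treatment values, random assignment, a nonzero effect of the instrument on the treatment, monotonicity and exclusion.

The population then consists of compliers, never-takers and always-takers, in proportions $\phi_{co},\phi_{nt},\phi_{at}$. Put $\boldsymbol\phi=(\phi_{nt},\phi_{at})$. Let $\boldsymbol F=(F_{co}^{(0)},F_{nt},F_{co}^{(1)},F_{at})$ list the outcome CDFs of untreated compliers, never-takers, treated compliers and always-takers.

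Write $F_{uv}$ for the CDF of $Y_1$ in the *cell* $\{Z_1=u,D_1=v\}$, and $u'=1-u$. The IV conditions are used only through the identities $\mathbb P(D_1=0\mid Z_1=1)=\phi_{nt}$, $\mathbb P(D_1=1\mid Z_1=0)=\phi_{at}$ and

$$
F_{10}=F_{nt},\qquad F_{01}=F_{at},\qquad F_{uu}=\lambda_uF_{co}^{(u)}+(1-\lambda_u)F_{u'u}\quad(u=0,1),\tag{2.1}
$$

where $\lambda_0=\phi_{co}/(1-\phi_{at})$ and $\lambda_1=\phi_{co}/(1-\phi_{nt})$.

**Assumption 2.**

(a) The proportions $\phi_{co},\phi_{nt},\phi_{at}$ are positive.

(b) The $F_{uv}$ are continuous. They put all their mass on one open interval $\mathcal I$, possibly unbounded, and are strictly increasing there.

(c) The CDFs $F_{co}^{(0)}$ and $F_{co}^{(1)}$ are strictly increasing on $\mathcal I$.

**Remark 2.1.** Parts (a) and (b) are assumed by LBQS. They also impose upper and lower Lipschitz bounds on the $F_{uv}$, which we drop. They do not state (c). However, the proof of their Lemma B.3 applies the lower Lipschitz bound to a complier CDF. That bound is a quantitative form of (c), and it does not follow from bounds on the mixtures $F_{uv}$.

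Let $H$ be the CDF of $Y_1$, and fix a trimming level $0<\kappa<1/2$. Define

$$
I_\kappa=\{\lceil n\kappa\rceil,\dots,\lceil n(1-\kappa)\rceil\},\qquad J_\kappa=[H^{-1}(\kappa),H^{-1}(1-\kappa)],\qquad T=J_{\kappa/2}.
$$

The knots are the order statistics $Y_{(b)}$, $b\in I_\kappa$. The smallest and largest are denoted by $t_-$ and $t_+$. Almost surely there are no ties.

### 2.2. The two estimators

Let $n_{uv}$ and $\overline F_{uv}$ be the size and the empirical CDF of cell $(u,v)$, and let $n_u=n_{u0}+n_{u1}$. The plug-in proportions are $\breve\phi_{nt}=n_{10}/n_1$, $\breve\phi_{at}=n_{01}/n_0$ and $\breve\phi_{co}=1-\breve\phi_{nt}-\breve\phi_{at}$. Let $\breve\lambda_u$ be the corresponding value of $\lambda_u$. The plug-in estimator $\breve{\boldsymbol F}$ solves the sample version of (2.1):

$$
\breve F_{nt}=\overline F_{10},\qquad \breve F_{at}=\overline F_{01},\qquad \overline F_{uu}=\breve\lambda_u\breve F_{co}^{(u)}+(1-\breve\lambda_u)\overline F_{u'u}.\tag{2.2}
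$$

Call $(\boldsymbol\theta,\boldsymbol\chi)$ *feasible* if $\boldsymbol\theta$ is a vector of four CDFs and $\boldsymbol\chi=(\chi_{nt},\chi_{at})$ has nonnegative entries with sum at most one. Define $\theta_{uv}$ from $(\boldsymbol\theta,\boldsymbol\chi)$ as in (2.1), and put

$$
(\pi_{00},\pi_{01},\pi_{10},\pi_{11})=(1-\chi_{at},\ \chi_{at},\ \chi_{nt},\ 1-\chi_{nt}).
$$

An MBL estimator $(\hat{\boldsymbol F},\hat{\boldsymbol\phi})$ is any feasible maximizer of

$$
L(\boldsymbol\theta,\boldsymbol\chi)=\prod_{b\in I_\kappa}\prod_{a=1}^n\pi_{Z_aD_a}\;\theta_{Z_aD_a}(Y_{(b)})^{\mathbf 1\{Y_a\le Y_{(b)}\}}\,\{1-\theta_{Z_aD_a}(Y_{(b)})\}^{\mathbf 1\{Y_a>Y_{(b)}\}}.\tag{2.3}
$$

The likelihood of LBQS has one more factor, which involves only the parameter for $\mathbb P(Z_1=1)$ and does not affect this maximization.

The function $L$ depends on $\boldsymbol\theta$ only through its values at the knots, and these range over all nondecreasing sequences in $[0,1]$. So a maximizer exists by compactness. Between the knots we allow any interpolation that yields CDFs. Beyond them, and only for the integrated conclusion (3.3), we require

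$$
\sup_{t\in J_\kappa,\ t<t_-}\|\hat{\boldsymbol F}(t)-\hat{\boldsymbol F}(t_-)\|_2+\sup_{t\in J_\kappa,\ t>t_+}\|\hat{\boldsymbol F}(t)-\hat{\boldsymbol F}(t_+)\|_2=O_P(n^{-1/2}).\tag{2.4}
$$

For example, one may keep the end values constant as far as $Y_{(1)}$ and $Y_{(n)}$, and pass to 0 and 1 there.

### 2.3. Review of the existing proof and related work

The only earlier proof we know is that of LBQS. It compares the likelihood of the MBL estimator with that of the isotonic projection of $\breve{\boldsymbol F}$. The projection is controlled through the min–max formula, a fine discretization, moment bounds for sample quantiles, and exponential inequalities in two regimes. The comparison bounds an average over the knots. Passing to an integral then takes a theorem on maximal spacings and a separate claim about the end knots. We keep their idea of a likelihood comparison, but use it only for the two proportions.

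Explicit monotone corrections of an estimator are known to be asymptotically negligible when the target increases strictly, under suitable regularity. See Chernozhukov, Fernández-Val and Galichon (2010) for rearrangements, Daouia and Park (2013) for monotone envelopes, and Westling, van der Laan and Carone (2020) for isotonic projections. Proposition 3.3 is an instance of the envelope result, and we include its short proof. Flat targets are known to behave differently; see the discussion in Westling et al. and, for rearrangements, Dette, Kroll and Volgushev (2026).

These results do not cover the MBL estimator, which is defined implicitly and couples its components through unknown mixing weights. Inserted into a likelihood comparison, they would again control only an average. Proposition 3.2 supplies a bound at each knot. It is an analogue for coupled functions of the supremum norm contraction property of isotonic regression (Robertson, Wright and Dykstra, 1988; Yang and Barber, 2019). Its proof adapts the truncation argument familiar from maximum principles in the calculus of variations.

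## 3. Theoretical results

### 3.1. Asymptotic equivalence

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and fix $0<\kappa<1/2$. Then every MBL estimator satisfies*

$$
\sqrt n\,\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2+\sup_{t_-\le t\le t_+}\sqrt n\,\|\hat{\boldsymbol F}(t)-\breve{\boldsymbol F}(t)\|_2=o_P(1).\tag{3.1}
$$

*In particular,*

$$
\frac1n\sum_{b\in I_\kappa}\big\|\sqrt n\{\hat{\boldsymbol F}(Y_{(b)})-\breve{\boldsymbol F}(Y_{(b)})\}\big\|_2^2=o_P(1).\tag{3.2}
$$

*If the extrapolation satisfies (2.4), then also*

$$
\int_{J_\kappa}\big\|\sqrt n\{\hat{\boldsymbol F}(t)-\breve{\boldsymbol F}(t)\}\big\|_2^2\,\mathrm dH(t)=o_P(1).\tag{3.3}
$$

The conclusions of Theorem 3.2 of LBQS are (3.2), (3.3) and the bound on $\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}$.

The proof, given in Appendix B, combines two propositions. The first involves no probability. For $0<\gamma<1/4$, call a sample *$\gamma$-regular* if

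$$
\breve\phi_{co}\ge\gamma,\qquad n_{uv}/n\ge\gamma,\qquad 2\gamma\le\overline F_{uv}(Y_{(b)})\le1-2\gamma\qquad\text{for all }u,v\text{ and }b\in I_\kappa.
$$

**Proposition 3.2.** *There are positive constants $\varepsilon_0$ and $C$, depending only on $\gamma$, with the following property. Let the sample be $\gamma$-regular and let $0<\varepsilon\le\varepsilon_0$. Suppose that $g_0,g_1$ are nondecreasing functions from the knots to $[0,1]$, with $|g_u-\breve F_{co}^{(u)}|\le\varepsilon$ at every knot. Then every MBL estimate satisfies*

$$
\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2+\max_{b\in I_\kappa}\|\hat{\boldsymbol F}(Y_{(b)})-\breve{\boldsymbol F}(Y_{(b)})\|_2\le C\varepsilon.
$$

The second proposition provides $g_0$ and $g_1$.

**Proposition 3.3.** *Under Assumptions 1 and 2, the running maxima*

$$
g_u(t)=\sup\{\breve F_{co}^{(u)}(s):s\in T,\ s\le t\},\qquad t\in T,
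$$

*satisfy $\sup_T|g_u-\breve F_{co}^{(u)}|=o_P(n^{-1/2})$. With probability tending to one, they take values in $[0,1]$.*

### 3.2. Why the printed statement needs correction

A flat piece in a complier CDF defeats every monotone estimator.

**Proposition 3.4.** *Let Assumptions 1, 2(a) and 2(b) hold. If a complier CDF is constant on a nondegenerate interval in the interior of $J_\kappa$, then (3.2) and (3.3) fail for every estimator $\hat{\boldsymbol F}$ with nondecreasing coordinates. Consequently, the conclusions of Theorem 3.1 hold for every $\kappa$ if and only if Assumption 2(c) holds.*

**Example 1.** Give each class proportion $1/3$. Let $F_{nt}=F_{at}=G$, where $G$ is standard normal or uniform on $[-1,1]$. Let both complier laws be $G$ conditioned on $|Y|>1/2$.

Each $F_{uv}$ has a density between two positive multiples of the density of $G$. Thus the hypotheses of LBQS hold, including their Lipschitz bounds on compact subsets of the support. By symmetry, every $J_\kappa$ contains a neighborhood of 0 on which the complier CDFs are constant. Hence (3.2) and (3.3) fail for every $\kappa$.

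**Remark 3.1.** LBQS extrapolate to 0 and 1 beyond the knots without saying how. An immediate jump is not admissible. If $\hat F_{nt}=0$ to the left of $t_-$, then the integral in (3.3) is at least a positive constant times $n\{H(t_-)-\kappa\}_+$, with probability tending to one. Since $\sqrt n\{H(t_-)-\kappa\}$ has a nondegenerate centered normal limit, (3.3) fails. Some condition such as (2.4) is therefore needed.

## 4. Summary

On regular samples, the MBL estimate differs from the plug-in estimate by at most a constant times the distance of the latter from genuine CDFs, provided that this distance is small. Under Assumptions 1 and 2 the distance is $o_P(n^{-1/2})$. The resulting bound is uniform over the range of the knots, so the mean square statements follow with little further work.

## APPENDIX A: PRELIMINARIES

### A.1. The objective function

Let $K(p,z)=p\log\frac pz+(1-p)\log\frac{1-p}{1-z}$. Grouping the factors of (2.3) by cell shows that $-(n|I_\kappa|)^{-1}\log L$ equals, up to a term free of the parameters,

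$$
Q(\boldsymbol\theta,\boldsymbol\chi)=\frac{n_0}nK(\breve\phi_{at},\chi_{at})+\frac{n_1}nK(\breve\phi_{nt},\chi_{nt})+\frac1{|I_\kappa|}\sum_{b\in I_\kappa}\sum_{u,v}\frac{n_{uv}}nK\big(\overline F_{uv}(Y_{(b)}),\theta_{uv}(Y_{(b)})\big).
$$

So an MBL estimator minimizes $Q$. The function $K(p,\cdot)$ is convex, vanishes at $p$, and has derivative

$$
\partial_zK(p,z)=\frac{z-p}{z(1-z)}.\tag{A.1}
$$

The denominator is at most $1/4$, and it is at least $\gamma/2$ on $[\gamma,1-\gamma]$. Integrating from $p$ to $z$ gives

$$
K(p,z)\ge2(z-p)^2,\qquad\text{and}\qquad K(p,z)\le(z-p)^2/\gamma\quad\text{if }p,z\in[\gamma,1-\gamma].\tag{A.2}
$$

### A.2. Fluctuations of the plug-in estimator

Put $\omega(V,h)=\sup\{|V(s)-V(t)|:s,t\in T,\ |s-t|\le h\}$. Call a sequence of random functions $V_n$ *tight* if

$$
\sup_T|V_n|=O_P(1)\qquad\text{and}\qquad\lim_{h\downarrow0}\limsup_{n\to\infty}\mathbb P\{\omega(V_n,h)>\eta\}=0\quad\text{for all }\eta>0.
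$$

We use Donsker's theorem (van der Vaart, 1998, Theorem 19.3) in the following form. If $\overline G_m$ is the empirical CDF of $m$ independent draws from a continuous CDF $G$, then $\sqrt m(\overline G_m-G)$ is tight.

**Observation A.1.** *Under Assumptions 1, 2(a) and 2(b), the sequence $W_n=\sqrt n(\breve F_{co}^{(u)}-F_{co}^{(u)})$ is tight for $u=0,1$.*

*Proof.* Given all the $(Z_a,D_a)$, the outcomes in cell $(u,v)$ are an i.i.d. sample from $F_{uv}$. Since $n_{uv}/n$ has a positive limit, $\sqrt n(\overline F_{uv}-F_{uv})$ is tight. Subtracting (2.1) from (2.2) gives

$$
\breve\lambda_u(\breve F_{co}^{(u)}-F_{co}^{(u)})=(\overline F_{uu}-F_{uu})-(1-\breve\lambda_u)(\overline F_{u'u}-F_{u'u})+(\breve\lambda_u-\lambda_u)(F_{u'u}-F_{co}^{(u)}).\tag{A.3}
$$

Here $\lambda_u>0$ and $\breve\lambda_u-\lambda_u=O_P(n^{-1/2})$, and $F_{co}^{(u)}$ is continuous by (2.1). Thus $W_n$ is a linear combination, with $O_P(1)$ coefficients, of two tight sequences and a fixed continuous function. ∎

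## APPENDIX B: PROOF OF THEOREM 3.1

### B.1. Proof of Proposition 3.2

Throughout, $\varepsilon_0$ is taken small enough in terms of $\gamma$.

*Step 1: the proportions.* Consider the feasible point with proportions $\breve{\boldsymbol\phi}$ and knot values $(g_0,\overline F_{10},g_1,\overline F_{01})$. By (2.2), it fits the proportions and the cells $(1,0)$ and $(0,1)$ exactly, and the other two cells within $\varepsilon\le\gamma$. Hence (A.2) and minimality give

$$
2\gamma\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2^2\le Q(\hat{\boldsymbol F},\hat{\boldsymbol\phi})\le\varepsilon^2/\gamma,
$$

so $\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2\le\varepsilon/\gamma$.

Each $\lambda_u$ is a ratio of affine functions of the proportions, and at $\breve{\boldsymbol\phi}$ its numerator and denominator lie in $[\gamma,1]$. Its value $\hat\lambda_u$ at $\hat{\boldsymbol\phi}$ therefore satisfies

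$$
|\hat\lambda_u-\breve\lambda_u|\le C_1\varepsilon,\qquad\gamma/2\le\hat\lambda_u\le1,
$$

where $C_1$ depends only on $\gamma$.

*Step 2: a rectangle at each knot.* Fix $u$ and write $\lambda=\hat\lambda_u$. Let $p_b,q_b,g_b$ be the values of $\overline F_{uu},\overline F_{u'u},g_u$ at $Y_{(b)}$. Let $\hat x_b=\hat F_{co}^{(u)}(Y_{(b)})$, and let $\hat y_b$ be $\hat F_{nt}(Y_{(b)})$ if $u=0$ and $\hat F_{at}(Y_{(b)})$ if $u=1$.

Hold the other parameters at their MBL values. Then $(\hat x,\hat y)$ minimizes $\sum_b\ell_b(x_b,y_b)$ over pairs of nondecreasing sequences in $[0,1]$, where

$$
\ell_b(x,y)=\frac{n_{uu}}nK\big(p_b,\lambda x+(1-\lambda)y\big)+\frac{n_{u'u}}nK(q_b,y).
$$

Each $\ell_b$ is convex, and the minimum is finite by Step 1. The residual in the mixed cell is

$$
\rho:=\lambda x+(1-\lambda)y-p_b=\lambda(x-g_b)+(1-\lambda)(y-q_b)+e_b,\tag{B.1}
$$

where, by (2.2),

$$
e_b=\breve\lambda_u\{g_b-\breve F_{co}^{(u)}(Y_{(b)})\}+(\lambda-\breve\lambda_u)(g_b-q_b),\qquad|e_b|\le\delta:=(1+C_1)\varepsilon.
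$$

Consider the rectangle

$$
B_b=[g_b-R,\,g_b+R]\times[q_b-r,\,q_b+r],\qquad r=\frac{2\delta}{\gamma^2},\qquad R=\frac{(1-\lambda)r+2\delta}{\lambda}.
$$

On $B_b$ we have $|\rho|\le2r+3\delta\le\gamma$, so both $y$ and $p_b+\rho$ lie in $[\gamma,1-\gamma]$. We claim that on each side of $B_b$, the outward derivative of $\ell_b$ is positive. This follows from (B.1) and (A.1):

- On the side $x=g_b+R$, we have $\rho\ge\lambda R-(1-\lambda)r-\delta=\delta>0$. Hence $\partial_x\ell_b>0$.
- On the side $y=q_b+r$, we have $\rho\ge-\lambda R+(1-\lambda)r-\delta=-3\delta$. Hence
$$
\partial_y\ell_b\ge-\frac{3\delta}{\gamma/2}+4\gamma r=\frac{2\delta}\gamma>0.
$$

On the two opposite sides, the same computations hold with the signs reversed.

*Step 3: clipping.* Move each $(\hat x_b,\hat y_b)$ to the nearest point of $B_b$:

$$
x_b^*=\operatorname{median}(g_b-R,\ \hat x_b,\ g_b+R),\qquad y_b^*=\operatorname{median}(q_b-r,\ \hat y_b,\ q_b+r).
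$$

A median of nondecreasing sequences is nondecreasing. Also, $x_b^*$ lies between $\hat x_b$ and $g_b$, and $y_b^*$ lies between $\hat y_b$ and $q_b$, so both are in $[0,1]$. Thus $(x^*,y^*)$ is feasible. By convexity,

$$
\ell_b(\hat x_b,\hat y_b)-\ell_b(x_b^*,y_b^*)\ge(\hat x_b-x_b^*)\,\partial_x\ell_b(x_b^*,y_b^*)+(\hat y_b-y_b^*)\,\partial_y\ell_b(x_b^*,y_b^*).
$$

A coordinate that has not moved contributes zero on the right. A coordinate that has moved has landed on the side beyond which it started, so its contribution is positive by Step 2. By minimality, no coordinate can have moved. Therefore, for all $b\in I_\kappa$,

$$
|\hat y_b-q_b|\le r,\qquad|\hat x_b-\breve F_{co}^{(u)}(Y_{(b)})|\le R+\varepsilon.
$$

Since $\lambda\ge\gamma/2$, both bounds are at most $\varepsilon$ times a constant depending only on $\gamma$. Taking $u=0$ and $u=1$ covers all four coordinates of $\hat{\boldsymbol F}$. ∎

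### B.2. Proof of Proposition 3.3

Write $F=F_{co}^{(u)}$ and $\breve F=\breve F_{co}^{(u)}$, and fix $h>0$. As $F$ is continuous and strictly increasing on the compact interval $T$, there is $m_h>0$ such that $F(t)-F(s)\ge m_h$ whenever $s,t\in T$ and $t-s\ge h$. For $s\le t$ in $T$,

$$
\sqrt n\{\breve F(s)-\breve F(t)\}=W_n(s)-W_n(t)-\sqrt n\{F(t)-F(s)\}.
$$

This is at most $\omega(W_n,h)$ if $t-s\le h$, and at most $2\sup_T|W_n|-\sqrt n\,m_h$ otherwise. By Observation A.1, the second bound is negative with probability tending to one. On that event,

$$
0\le\sqrt n(g_u-\breve F)\le\omega(W_n,h)\quad\text{on }T.
$$

Letting $n\to\infty$ and then $h\downarrow0$ proves the first assertion. The second holds because $g_u\to F$ uniformly on $T$ in probability, and $F$ is bounded away from 0 and 1 on $T$ by Assumption 2(c). ∎

### B.3. Completing the proof

We have $H(t_-)\to\kappa$ and $H(t_+)\to1-\kappa$ in probability, and each $F_{uv}$ is bounded away from 0 and 1 on $T$. Hence, for a small fixed $\gamma$ and with probability tending to one, all knots lie in $T$ and the sample is $\gamma$-regular. Apply Proposition 3.2 with the running maxima of Proposition 3.3 and

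$$
\varepsilon=n^{-1}+\max_u\sup_T|g_u-\breve F_{co}^{(u)}|=o_P(n^{-1/2}).
$$

This gives (3.1) with the supremum restricted to the knots, and hence (3.2).

On a regular sample, each coordinate of $\breve{\boldsymbol F}$ is a step function that jumps only at observations, by at most $1/(\gamma^2n)$. Between consecutive knots, each coordinate of $\hat{\boldsymbol F}$ lies between its values at those knots. Passing from the knots to all of $[t_-,t_+]$ therefore adds only $O(1/n)$ to the bound. This proves (3.1).

By (3.1), the interval $[t_-,t_+]$ contributes $o_P(1)$ to (3.3). The rest of $J_\kappa$ consists of at most two intervals, of total $H$-mass $o_P(1)$. They contain $O_P(\sqrt n)$ observations, because the number of outcomes below $H^{-1}(\alpha)$ is $n\alpha+O_P(\sqrt n)$ for $\alpha=\kappa,1-\kappa$. So on these intervals $\breve{\boldsymbol F}$ differs from its value at the nearest knot by $O_P(n^{-1/2})$, and by (2.4) so does $\hat{\boldsymbol F}$. The integrand in (3.3) is thus uniformly $O_P(1)$ on a set of mass $o_P(1)$, and (3.3) follows. ∎

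**Remark B.1.** The same proof gives a rate under the bounds that LBQS use. Suppose that on $T$ the $F_{uv}$ are Lipschitz and the complier CDFs have slopes bounded below by a positive constant. Take $h=n^{-1/2}\log n$ in Section B.2, so that $\sqrt n\,m_h\to\infty$.

Over intervals whose length is of this order, the uniform empirical process oscillates by $O_P(\sqrt{h\log n})$ (Stute, 1982). By (A.3), the same bound holds for $\omega(W_n,h)$, so $\varepsilon=O_P(n^{-3/4}\log n)$. The left side of (3.2) is then $O_P(n^{-1/2}\log^2n)$, which improves on the rate $o_P(n^{-1/4})$ in Lemma B.5 of LBQS.

## APPENDIX C: PROOF OF PROPOSITION 3.4

By symmetry, suppose that $F_{co}^{(0)}$ is constant on an interval $[s,t]$ in the interior of $J_\kappa$, with $s<t$. Write $\breve F=\breve F_{co}^{(0)}$.

By (2.2), $\breve\phi_{co}\{\breve F(t)-\breve F(s)\}$ is the difference between the sample frequencies of $\{D=0,\ s<Y\le t\}$ in the arms $Z=0$ and $Z=1$. This event has the same probability $\phi_{nt}\{F_{nt}(t)-F_{nt}(s)\}\in(0,1)$ in both arms. Hence $\sqrt n\{\breve F(s)-\breve F(t)\}$ has a nondegenerate centered normal limit, and the probability that it exceeds 4 tends to some $2c>0$.

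By Observation A.1, choose $0<h<(t-s)/2$ with $\limsup_n\mathbb P\{\omega(W_n,h)>1\}<c$. For large $n$, with probability at least $c$,

$$
\breve F(s')-\breve F(t')>2n^{-1/2}\qquad\text{for all }s'\in[s,s+h]\text{ and }t'\in[t-h,t].
$$

On this event, no nondecreasing function can be within $n^{-1/2}$ of $\breve F$ at a point of each interval. It must therefore differ from $\breve F$ by more than $n^{-1/2}$ throughout one of them. Both intervals have positive $H$-mass and, by the law of large numbers, contain a number of knots of order $n$. So (3.2) and (3.3) fail.

Finally, if Assumption 2(c) fails, then a complier CDF is constant on some nondegenerate compact subinterval of $\mathcal I$. This subinterval lies in the interior of $J_\kappa$ for all small $\kappa$. Together with Theorem 3.1, this proves the stated equivalence. ∎
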